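# On the Optimality of Jordan Centers for Estimating an Infection Source in Tree Networks: A Proof by Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Tay and Leng stated that a most likely infection path in an infinite tree starts at a Jordan center of the infected nodes, under the Susceptible-Infected (SI), Susceptible-Infected-Recovered (SIR), Susceptible-Infected-Recovered-Infected (SIRI) and Susceptible-Infected-Susceptible (SIS) models. We give a short proof based on one construction: an arbitrary infection path is projected onto a ball that grows at unit speed from a Jordan center, and this does not decrease its probability. The SI, SIRI and SIS statements are proved under the original assumptions. The SIR statement is proved for a common infection probability and arbitrary recovery probabilities. We show that it is false, as originally stated, when infection probabilities vary between nodes.

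## I. Introduction

An infection, such as a rumor or a disease, starts at one node of a network and passes randomly along its edges. The source estimation problem, introduced in [1], asks for that node given only the network and the nodes infected at some unknown later time. Zhu and Ying [2] proposed choosing the source of a most likely infection path (MLIP). For the SIR model on an infinite tree, they showed that this source is a Jordan center, i.e., a node whose largest distance to an infected node is as small as possible. The reference [3] extends this to sparse observations and symmetric edge-dependent infection probabilities, [4] treats the SI model with limited observations, and [5] treats a one-parameter SIS model. Theorem 1 of Luo, Tay and Leng [6] asserts the same conclusion for the SI, SIR, SIRI and SIS models over wide parameter ranges.

The proofs known to us follow the plan of [2]. They optimize the elapsed time for a fixed source, compare neighboring sources, and then walk to the center. In [6], the first step takes four inductions, two six-case analyses for the SIRI model, and a description of the first infection times in an optimal SIS path.

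In this paper, we replace the three steps by one explicit map. Our contributions are as follows.

(i) We map any infection path directly to a path that starts at a Jordan center. The map is the same for all four models.

(ii) We compare the two probabilities factor by factor, without any information about optimal paths. This proves [6, Theorem 1] in full for the SI, SIRI and SIS models, and for the SIR model with a common infection probability.

(iii) We show that the remaining SIR case cannot be proved. On every tree of minimum degree at least three with non-degenerate probabilities, it fails whenever two infection probabilities differ.

Some ingredients come from earlier work. Shifting a history in time, using a farthest infected node to force an early infection, and searching an infinite branch for a node that escapes infection all appear in [2]. Inequality (6) below restates the single-node calculation of [6, Appendix F], and we use (1) as in the basis step there. Nearest-point projection in a tree is standard. To our knowledge, its application to whole infection paths and the counting argument for the SIS model are new.

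Section II sets out the models. Section III gives the construction and the theorem, Section IV gives counterexamples, and Section V concludes. The appendices contain the proofs, which rely on no outside result.

## II. Problem Formulation

This section recalls the setting of [6] and fixes notation.

### A. Infection Spreading Model

Let $G=(V,E)$ be a tree with finite degrees. Time is discrete, and *slot* $\tau$ is the step from time $\tau$ to time $\tau+1$. Nodes update independently in each slot. A node $x$ is infected at the end of a slot with probability $p_{\mathbf s}(x)$, $p_{\mathbf i}(x)$ or $p_{\mathbf r}(x)$ if it began the slot susceptible ($\mathbf s$), infected ($\mathbf i$) or recovered ($\mathbf r$), respectively, and with probability zero otherwise. A node is *susceptible* if it is neither infected nor recovered and has an infected neighbor.

In the SI model, $p_{\mathbf i}\equiv1$. In the SIRI model, an uninfected node that was infected earlier is *recovered*. The SIR model is the SIRI model with $p_{\mathbf r}\equiv0$. The SIS model has no recovered state, so a node that loses the infection behaves as if it had never had it.

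Let $\alpha=\inf_x p_{\mathbf s}(x)$, $\beta=\sup_x p_{\mathbf s}(x)$ and $\rho=\sqrt{\alpha/\beta}$. We take $\beta>0$, since otherwise nothing spreads. The following are Assumptions 1–5 of [6], with denominators cleared.

**Assumption 1** (SI). $\beta(1-\alpha)^2\le\alpha$.

**Assumption 2** (SIR). $p_{\mathbf i}(x)\le\rho$ for all $x$.

**Assumption 3** (SIRI). For all $x$,

$$(1-p_{\mathbf i}(x))(1-\alpha)\le1-\beta, \tag{1}$$

$$p_{\mathbf i}(x)\le\rho,\qquad 1-p_{\mathbf r}(x)\le\rho,\qquad (1-p_{\mathbf i}(x))\,p_{\mathbf r}(x)\le\rho\,p_{\mathbf i}(x). \tag{2}$$

**Assumption 4** (SIS). $p_{\mathbf s}\equiv p$ and $p_{\mathbf i}\equiv q$, where $p\le q$.

**Assumption 5.** All degrees are at least two. For the SIS model, they are all equal.

### B. Most Likely Infection Path Source Estimator

We describe a history by its sets $I_\tau$ of infected nodes, which determine all states. Let $A_\tau$ be the set of nodes that are infected or recovered at time $\tau$. Thus $A_\tau=I_\tau$ in the SI and SIS models, and $A_\tau=\bigcup_{\sigma\le\tau}I_\sigma$ in the other two. Let $\partial I$ be the set of nodes outside $I$ that have a neighbor in $I$.

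An *infection path* with source $v$ is a sequence $X=(I_\tau)_{t_0\le\tau\le t_1}$ such that

$$I_{t_0}=\{v\},\qquad I_{\tau+1}\subseteq A_\tau\cup\partial I_\tau. \tag{3}$$

In the SI model we also require $I_\tau\subseteq I_{\tau+1}$. The probability $P(X)$ is the product of the transition probabilities over all nodes and slots. It does not depend on the origin of time.

Given a finite non-empty observed set $V_{\mathbf i}$, the path is *consistent* if $I_{t_1}=V_{\mathbf i}$. A node is an *optimal source estimator* if it is the source of a path that maximizes $P$ over all consistent paths, with any source and any elapsed time $t_1-t_0\ge0$.

### C. Some Notations and Definitions

Let $d$ denote distance in $G$, and let

$$R=\min_{x\in V}\max_{y\in V_{\mathbf i}}d(x,y).$$

The nodes attaining this minimum are the *Jordan centers* of $V_{\mathbf i}$.

A node *resists* in slot $\tau$ if it is susceptible at time $\tau$ and uninfected at time $\tau+1$. Let $f(x)$ be the first infection time of $x$ in $X$, with $f(x)=\infty$ if there is none. Since $G$ is a tree, (3) implies that $f$ increases strictly along the shortest route from the source to any node that is ever infected.

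When $G$ is rooted, $|x|$ is the depth of $x$, $\mathrm{pa}(x)$ is its parent, and $T_x$ consists of $x$ and its descendants. By Assumption 5, every node has a child.

## III. Single Source Estimation for Trees

In this section, we define the projection and deduce the optimality of a Jordan center.

### A. Projected Infection Path

Suppose that $R\ge1$, and let $X$ be any consistent path, with source $v$. Root $G$ at a Jordan center $c$ nearest to $v$, and set the clock so that $X$ *ends at time $R$*.

An infection that starts from $c$ at time $0$ cannot reach $x$ before time $|x|$. We hold $X$ back wherever it is ahead of this schedule.

**Definition 1** (Projection). A node $x$ with $|x|\le R$ is *early* if $T_x\cap A_{|x|}\neq\emptyset$. The *projection* of $X$ is $Y=(J_\tau)_{0\le\tau\le R}$, where $J_R=V_{\mathbf i}$ and

$$J_\tau=\{x\in I_\tau:|x|<\tau\}\cup\{x\text{ early}:|x|=\tau\},\qquad 0\le\tau<R. \tag{4}$$

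Thus a node $x$ is uninfected in $Y$ before time $|x|$, and is infected at time $|x|$ only if it is early. After time $|x|$, it is infected in $Y$ exactly when it is infected in $X$.

**Proposition 1.** *In each of the four models:*

*(a) $f(c)\le0$, and $f(x)\le|x|$ for every early node $x$;*

*(b) $Y$ is a consistent infection path with source $c$.*

Appendix A contains the proof. Note that (a) gives $t_0=f(v)\le0$, and

$$f(v)\le-1\quad\text{and}\quad|v|\ge1\qquad\text{if }v\ne c. \tag{5}$$

A source other than $c$ is therefore at least two slots ahead of schedule.

### B. Source Associated With the Most Likely Infection Path

Moving the source from $v$ to $c$ may replace a factor $p_{\mathbf s}(c)$ by $p_{\mathbf s}(v)$, which costs a factor of at most $\beta/\alpha$. The two slots in (5) pay for this, which explains the square in Assumption 1 and the square root in Assumption 3.

**Proposition 2.** *Under Assumption 5, we have $P(Y)\ge P(X)$ in the SI, SIRI and SIS models satisfying Assumptions 1, 3 and 4, respectively.*

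Appendix B contains the proof. The main result follows.

**Theorem 1.** *Let Assumption 5 hold. Consider the SI model under Assumption 1, the SIR model with $\alpha=\beta$, the SIRI model under Assumption 3, or the SIS model under Assumption 4. Then a Jordan center of $V_{\mathbf i}$ is an optimal source estimator.*

*Proof.* If $\alpha=\beta$ and $p_{\mathbf r}\equiv0$, then (1) and (2) hold for any $p_{\mathbf i}$, so the SIR case is contained in the SIRI case. If $R=0$, the path of elapsed time zero at the single observed node has probability one. Otherwise, by Propositions 1 and 2, every consistent path is at most as likely as some consistent path of elapsed time $R$ from a Jordan center. There are finitely many of the latter, and the most likely of them is a global maximizer. ∎

When there are two Jordan centers, the conclusion is that at least one is optimal. Both need not be, as two adjacent infected nodes of different degrees show in the SI model with $p_{\mathbf s}\equiv1/2$.

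## IV. Limits of Universality

In this section, we explain why Theorem 1 omits two claims made in [6].

### A. Heterogeneous SIR Spreading

Theorem 1 of [6] claims the SIR case under Assumptions 2 and 5 alone. Its elapsed-time step is omitted there as being similar to the SIRI case. However, the SIRI argument uses $1-p_{\mathbf r}(x)\le\rho$, which forces $\alpha=\beta$ when $p_{\mathbf r}\equiv0$.

**Example 1.** In the 3-regular tree, let $c$ have neighbors $a,b,u$, and let $V_{\mathbf i}=\{a,b\}$. The only Jordan center is $c$. Take $p_{\mathbf i}\equiv0$, so that Assumption 2 holds. Let $p_{\mathbf s}(u)=9/10$, and let $p_{\mathbf s}=1/2$ elsewhere.

A node can be infected only when the elapsed time equals its distance from the source. Hence the only consistent path of positive probability from $c$ takes one slot, and its probability is $\frac12\cdot\frac12\cdot\frac1{10}=\frac1{40}$. The path from $u$ that infects only $c$, and then $a$ and $b$, has probability $2^{-3}\cdot2^{-2}=\frac1{32}$. So $c$ is not optimal.

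The failure does not depend on extreme parameters.

**Proposition 3.** *Consider the SIR model on a tree of minimum degree at least three, with $p_{\mathbf s}(x),p_{\mathbf i}(x)\in(0,1)$ for all $x$. If $\alpha<\beta$, there is a set $V_{\mathbf i}$ whose unique Jordan center is not an optimal source estimator.*

Appendix C contains the proof. For these networks, the condition $\alpha=\beta$ in Theorem 1 is therefore necessary as well as sufficient. The results of [2], [3], in which transmission across an edge is symmetric, are unaffected.

### B. Multiple Sources

Theorem 2 of [6] claims that, for the SI model with $k$ sources, a set of $k$ nodes covering $V_{\mathbf i}$ with the least radius is optimal. This claim also fails as stated.

**Example 2.** Let $p_{\mathbf s}\equiv1/2$, and let $V_{\mathbf i}$ consist of six consecutive nodes $x_1,\dots,x_6$. Give $x_2$ degree seven and all other nodes degree two. The only pair covering $V_{\mathbf i}$ with radius one is $\{x_2,x_5\}$. It has nine susceptible neighbors, so every consistent path from it has probability at most $2^{-9}$. From $\{x_1,x_4\}$, infect $x_5$ in the first slot and $x_2,x_3,x_6$ in the second. Each slot begins with four susceptible nodes, so this path has probability $2^{-8}$.

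## V. Conclusion

One projection optimizes the source and the elapsed time together. It proves that a Jordan center is an optimal single source estimator for the SI, SIRI and SIS models under the assumptions of [6], and for the SIR model with a common infection probability. Proposition 3 shows that the last restriction cannot be removed.

## Appendix A: Proof of Proposition 1

(a) There is a node $w\in V_{\mathbf i}$ with $|w|=R$ such that the route from $v$ to $w$ passes through $c$. This is clear if $v=c$. Otherwise, the neighbor $u$ of $c$ toward $v$ is not a Jordan center, so some $w\in V_{\mathbf i}$ has $d(u,w)>R\ge|w|$. This forces $w\notin T_u$ and $|w|=R$. It follows that $f(c)\le f(w)-R\le0$.

Now let $x$ be early. If $v\in T_x$, then $x$ lies on the route from $v$ to $c$, so $f(x)\le f(c)\le0$. If $v\notin T_x$, the infection enters $T_x$ through $x$, and has done so by time $|x|$.

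(b) The set $A_0$ is non-empty, since otherwise (3) would give $I_R=\emptyset$. So $c$ is early and $J_0=\{c\}$. To check (3) for $Y$, let $0\le\tau<R$ and $x\in J_{\tau+1}$.

If $|x|=\tau+1$, then $T_x$ meets $A_{\tau+1}$. By (3), $T_x\cup\{\mathrm{pa}(x)\}$ meets $A_\tau$. So $\mathrm{pa}(x)$ is early and belongs to $J_\tau$.

If $|x|\le\tau$, then $x\in I_{\tau+1}$, and (3) leaves three possibilities.

- If $x\in I_\tau$, then $x\in J_\tau$.
- If $x$ is recovered in $X$ at time $\tau$, then it is infected in $Y$ at time $\max\{f(x),|x|\}\le\tau$. So it is infected or recovered in $Y$ at time $\tau$.
- If $x$ has a neighbor $y\in I_\tau$, then either $|y|\le\tau$ and $y\in J_\tau$, or $y$ is a child of $x$ and $|x|=\tau$. In the latter case $x$ is early and $x\in J_\tau$.

Finally, in the SI model, (a) gives $J_\tau=\{x\in I_\tau:|x|\le\tau\}$, which increases with $\tau$. ∎

## Appendix B: Proof of Proposition 2

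### A. SI model

Let $F(X)$ be the product of $1-p_{\mathbf s}(x)$ over all pairs $(x,\tau)$ such that $x$ resists in slot $\tau$ of $X$. Then

$$P(X)=F(X)\prod_{x\in V_{\mathbf i}\setminus\{v\}}p_{\mathbf s}(x),\qquad P(Y)=F(Y)\prod_{x\in V_{\mathbf i}\setminus\{c\}}p_{\mathbf s}(x),$$

where $v,c\in V_{\mathbf i}$. Recall that $J_\tau=\{x\in I_\tau:|x|\le\tau\}$. A node $x$ that resists in slot $\tau$ of $Y$ has $|x|\le\tau+1$, so it also resists in that slot of $X$. Hence $F(X)\le F(Y)$, which settles the case $v=c$.

If $v\ne c$, fix an infinite ray going down from $v$. In each slot of $X$, either the tip of its infected part advances one step, or the next node resists. By (5), there are at least $R+1$ slots and at most $R-1$ advances, so there are at least two resistances.

If one of the first two occurs in slot $\tau$, the tip then has depth at least $|v|+(\tau-t_0)-1\ge\tau+1$. The resisting node has depth at least $\tau+2$, so neither resistance occurs in $Y$. Thus $F(X)\le(1-\alpha)^2F(Y)$. The claim follows, because Assumption 1 gives $p_{\mathbf s}(c)(1-\alpha)^2\le\alpha\le p_{\mathbf s}(v)$.

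### B. SIRI model

Let $w_X(x)$ be the product of the transition probabilities of node $x$ in $X$, with an extra factor $\beta$ if $x$ is the source. Define $w_Y$ likewise, so that $\prod_xw_X(x)=\beta P(X)$ and $\prod_xw_Y(x)=\beta P(Y)$. The first infection of $x$ contributes an *entry factor*, which is $\beta$ for the source and $p_{\mathbf s}(x)$ otherwise.

After its first infection, $x$ moves between $\mathbf i$ and $\mathbf r$ with a transition matrix $Q$ that does not involve other nodes. The inequalities (2) give

$$Q(\mathbf i,a)\,Q(a,b)\le\rho\,Q(\mathbf i,b)\qquad\text{for all }a,b\in\{\mathbf i,\mathbf r\}. \tag{6}$$

Hence any $k+1$ consecutive transitions leading from $\mathbf i$ to $b$ have product at most $\rho^kQ(\mathbf i,b)$.

Nodes deeper than $R$ have $w_Y=1\ge w_X$. The other nodes fall into three cases.

*Case 1: $x$ is early, and $|x|<R$ or $x\in V_{\mathbf i}$.* In $Y$, the node is first infected at time $|x|$ and never resists. Put $k=|x|-f(x)\ge0$.

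If $|x|<R$, let $b$ be its state at time $|x|+1$, which is the same in both paths. Between its first infection and that time, it contributes $Q(\mathbf i,b)$ to $Y$ and at most $\rho^kQ(\mathbf i,b)$ to $X$. Its later transitions agree. If $|x|=R$, it makes no further transition in $Y$. In $X$ it makes $k$ transitions leading from $\mathbf i$ to $\mathbf i$, whose product is at most $\rho^k$ by (6) and $Q(\mathbf i,\mathbf i)\le\rho$.

The entry factor in $X$ is at most that in $Y$, unless $x=v\ne c$. In that event, (5) gives $k\ge2$, so $\beta\rho^k\le\alpha\le p_{\mathbf s}(v)$. Thus $w_X(x)\le w_Y(x)$.

*Case 2: $x$ is early, $|x|=R$ and $x\notin V_{\mathbf i}$.* In $Y$, the node is never infected and can resist only in the last slot, so $w_Y(x)\ge1-\beta$. In $X$, it recovers at least once. Follow a ray down from $x$ to the first node $y$ that is never infected in $X$. The parent of $y$ is not in $V_{\mathbf i}$, so it is infected before time $R$, and $y$ resists at least once. By (1),

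$$w_X(x)w_X(y)\le(1-p_{\mathbf i}(x))(1-\alpha)\le1-\beta\le w_Y(x)w_Y(y).$$

The nodes $y$ used here are deeper than $R$, and are distinct for distinct $x$.

*Case 3: $x$ is not early.* Then $T_x$ has no infection in $X$ up to time $|x|$. So it contains neither source, and $x$ is infected at the same times in both paths. Only its number of resistances can differ.

By Proposition 1(a), no node is first infected sooner in $Y$ than in $X$, so in neither path is a child of $x$ infected before $x$. Hence $x$ resists exactly in those slots $\tau<\min\{f(x)-1,R\}$ that begin with $z=\mathrm{pa}(x)$ infected. Each such slot $\tau>|z|$ of $Y$ is also one of $X$. The only other possible slot of $Y$ is $\tau=|z|$. It requires $z$ to be early, and we match it with slot $f(z)\le|z|$ of $X$. Thus $w_X(x)\le w_Y(x)$.

Multiplying over all nodes gives $P(X)\le P(Y)$.

### C. SIS model

For a consistent path, let $N_{\mathbf i}=\sum_{\tau<R}|I_\tau|$ and $N_{\mathbf s}=\sum_{\tau<R}|\partial I_\tau|$, and let $N_{\mathbf r}$ count the transitions from infected to uninfected. With $n=|V_{\mathbf i}|-1$, there are $N_{\mathbf r}+n$ transitions from susceptible to infected. For $0<p<1$, the probability of the path is therefore

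$$p^{N_{\mathbf r}+n}(1-p)^{N_{\mathbf s}-N_{\mathbf r}-n}\,q^{N_{\mathbf i}-N_{\mathbf r}}(1-q)^{N_{\mathbf r}}=\Big(\frac p{1-p}\Big)^{n}q^{N_{\mathbf i}}(1-p)^{N_{\mathbf s}}\theta^{N_{\mathbf r}},$$

where $\theta=\frac{p(1-q)}{q(1-p)}\le1$ by Assumption 4, and $0^0=1$. It suffices to show that projection increases none of the three counts. The case $p=1$ then follows by continuity, as $P(X)$ and $P(Y)$ are polynomials in $p$ and $q$.

*The count $N_{\mathbf i}$.* For $0\le\tau<R$, the set $J_\tau$ is obtained from $I_\tau$ by a series of collapses. Each takes a node $z$ of depth $\tau$ and replaces a non-empty part $I\cap T_z$ of the current set $I$ by $\{z\}$. Hence $|J_\tau|\le|I_\tau|$.

*The count $N_{\mathbf s}$.* A collapse changes $\partial I$ only within $T_z\cup\{\mathrm{pa}(z)\}$, where the parent is omitted if $z=c$. Afterwards, every boundary node in that region is a neighbor of $z$. Let $g$ be the common degree.

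- If $z\in I$, the status of $\mathrm{pa}(z)$ is unchanged. The subtree of each child of $z$ already contained a boundary node, found by walking down until leaving $I$.
- If $z\notin I$, choose $y\in I\cap T_z$ and walk away from $y$ in each of its $g$ directions until leaving $I$. No walk goes past $z$, so $T_z$ already contained $g$ boundary nodes.

Hence $|\partial J_\tau|\le|\partial I_\tau|$.

*The count $N_{\mathbf r}$.* In slots after $|x|$, node $x$ loses the infection in $Y$ exactly when it does so in $X$. Its only other possible loss in $Y$ is in slot $|x|$. In that event, $x$ is early and $x\notin I_{|x|+1}$. Since $f(x)\le|x|$, it also loses the infection in $X$ in some slot no later than $|x|$. ∎

## Appendix C: Proof of Proposition 3

Choose neighbors $u,c$ with $p_{\mathbf s}(u)<p_{\mathbf s}(c)$, and root $G$ at $c$. Let $\varepsilon>0$ be the probability that a newly infected $u$ recovers in one slot without infecting a child. Choose $R\ge1$ with $(1-p_{\mathbf s}(u))^R\le p_{\mathbf s}(u)\varepsilon$. Let $V_{\mathbf i}=\{a,b,c\}$, where $a$ and $b$ have depth $R$ and lie in two different branches at $c$, neither containing $u$. Then $c$ is the unique Jordan center.

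Consistent paths of positive probability from $c$ exist. Let $X$ be any of them. It has at least $R$ slots, and $c$ is infected throughout. Write $P(X)=KL$, where $L$ collects the factors of the nodes in $T_u$.

Construct a path $Z$ from $u$ in which $c$ is infected in the first slot, after which the nodes outside $T_u$ repeat $X$. Inside $T_u$, proceed as follows.

- If $u$ is ever infected in $X$, replay $X$ from time $f(u)$, starting at once.
- Otherwise, let $u$ recover in the first slot without infecting a child.

In both cases $T_u$ becomes free of infection with $u$ recovered, and the remaining slots contribute a factor one there. So $Z$ is consistent and $P(Z)=p_{\mathbf s}(c)KL'$, where $L'$ collects its factors in $T_u$.

We have $L\le p_{\mathbf s}(u)L'$. In the first case, this holds because $L$ contains $p_{\mathbf s}(u)$ and all the factors of $L'$. In the second, it holds by the choice of $R$. Therefore

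$$P(Z)\ge\frac{p_{\mathbf s}(c)}{p_{\mathbf s}(u)}\,P(X)>P(X),$$

and no path from $c$ is a most likely infection path. ∎
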